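# Sharp Horizon-Free Bounds for Markov Decision Processes and Games with Stochastically Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning is possible with a number of episodes independent of the horizon, even if rewards are noisy, take both signs, and have an absolute sum that is bounded only in expectation. Under this assumption, Li & Yang (2023) proved PAC bounds of $\tilde O(S^2A/\epsilon^2+S^9A^3/\epsilon)$ for Markov decision processes (MDPs) and $\tilde O(S^2AB/\epsilon^2+S^9A^3B^3/\epsilon)$ for zero-sum games. We improve these to $\tilde O(S^{3/2}A/\epsilon^2+S^2A/\epsilon)$ and $\tilde O(S^2AB/\epsilon^2)$. We also prove that both leading terms are optimal up to logarithms. In particular, the rate $SA/\epsilon^2$ known for nonnegative rewards is unattainable in this model. For games whose rewards have one sign we obtain $\tilde O(SAB/\epsilon^2+S^3AB/\epsilon)$. One polynomial-time algorithm achieves all the upper bounds. Here $S$ counts states, $A$ and $B$ count actions, and no hidden factor depends on the horizon.

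## 1. Introduction

A policy in reinforcement learning (RL) is judged by the rewards it accumulates over $H$ steps. Jiang & Agarwal (2018) asked whether a large $H$ makes learning harder once the return is normalized. For time-homogeneous tabular MDPs, the number of episodes can be made independent of $H$ (Li et al., 2021; Zhang et al., 2022). Zhou et al. (2026) recently reached the bandit rate $SA/\epsilon^2$ in the leading term. They assume known nonnegative rewards whose sum is at most one almost surely.

Li & Yang (2023) introduced the wider model of *expected boundedness*. It allows noisy rewards of either sign and constrains only the expected sum of their absolute values. They also treated two-player games. Their bounds exceed the bandit rate by a factor of $S$ and have large lower-order terms. The method of Zhou et al. does not close this gap, because it needs optimal values that are monotone in the remaining time, and signed rewards destroy that property.

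This paper determines the optimal leading terms in the model of Li & Yang. Our contributions are as follows.

1. For MDPs, we reduce the leading term from $S^2A/\epsilon^2$ to $S^{3/2}A/\epsilon^2$ and the lower-order term from $S^9A^3/\epsilon$ to $S^2A/\epsilon$.
2. For games, we remove the term $S^9A^3B^3/\epsilon$. When rewards have one sign, a second bound saves a factor of $S$ in the leading term.
3. We prove matching lower bounds on the leading terms for signed rewards. The optimal exponent of $S$ is $3/2$ with one player and $2$ with two.
4. We show that value iteration in an MDP has small total variation along a period of length $e^{\tilde O(\sqrt S)}$, uniformly over horizons and transition kernels.

*Table 1.* Horizon-free PAC bounds, up to logarithms. The conditions for the lower bounds are in Theorem 6.4.

| Paper | Rewards | MDP | Game |
|---|---|---|---|
| Zhang et al. (2022) | nonnegative, a.s. bounded | $\frac{S^9A^3}{\epsilon^2}$ | – |
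| Zhou et al. (2026) | nonnegative, a.s. bounded | $\frac{SA}{\epsilon^2}+\frac{S^8A^3}{\epsilon}$ | – |
| Li & Yang (2023) | expected boundedness | $\frac{S^2A}{\epsilon^2}+\frac{S^9A^3}{\epsilon}$ | $\frac{S^2AB}{\epsilon^2}+\frac{S^9A^3B^3}{\epsilon}$ |
| **Our upper bounds** | expected boundedness | $\frac{S^{3/2}A}{\epsilon^2}+\frac{S^2A}{\epsilon}$ | $\frac{S^2AB}{\epsilon^2}$ |
| **Our lower bounds** | expected boundedness | $\frac{S^{3/2}A}{\epsilon^2}$ | $\frac{S^2AB}{\epsilon^2}$ |
| **Our upper bounds** | expected boundedness, one sign | $\frac{SA}{\epsilon^2}+\frac{S^2A}{\epsilon}$ | $\frac{SAB}{\epsilon^2}+\frac{S^3AB}{\epsilon}$ |

### 1.1. Related Work

**Tabular RL.** Optimism through fictitious transitions to a rewarding state goes back to R-max (Brafman & Tennenholtz, 2002) and the optimistic initial model (Szita & Lőrincz, 2008). Our exploration routine is of this kind. The packing argument in our lower bound for games is modeled on the reward-free lower bound of Jin et al. (2020).

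**Dependence on Horizon.** Bounds polylogarithmic in $H$ were obtained by Wang et al. (2020) and Zhang et al. (2021). Zhang et al. (2022) removed these logarithms by comparing each sample count with the largest attainable visit count. We use this idea too. From Zhou et al. (2026) we take horizon truncation, and the technique of splitting a value increment into a discretized large part and a small part controlled by total deviation. We extend the latter to non-monotone values and to games. Chen (2026) uses the remaining time as a context to separate RL from bandits by an iterated logarithm of $S$. Our hard instances also use time as a context, and signed rewards make the separation polynomial.

**Two-player zero-sum Markov Game.** Liu et al. (2021) give sharp model-based bounds for step-dependent transitions, and these are polynomial in $H$. The closest work to ours is Li & Yang (2023). We keep their two-phase design and use a softened form of their auxiliary environment.

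**Periodicity of value iteration.** Undiscounted value iteration is asymptotically periodic, and the possible periods are the orders of permutations of the states (Schweitzer & Federgruen, 1977; Akian & Gaubert, 2003). Lemma 6.7 is a non-asymptotic counterpart. Cycles of prime length are a classical source of long periods (Chrobak, 1986; see Chatterjee & Ibsen-Jensen, 2012, for MDPs). Balaji et al. (2019) simulate circuits by value iteration.

## 2. Preliminaries

**Notations.** For a distribution $p$ and a function $f$, write $pf=\sum_sp(s)f(s)$. The letters $C,c$ denote absolute constants that may change between lines. We assume $S\ge2$ and $\epsilon\le1/32$, and set $\iota=\log(SAB/(\epsilon\delta))$. The notation $\tilde O$ hides powers of $\iota$ only.

**Markov Game (MG) and MDP.** A game has states $\mathcal S$, action sets $\mathcal A$ and $\mathcal B$, horizon $H$ and initial state $s_0$. There are $X=SAB$ triples $x=(s,a,b)$. Playing $x$ yields a successor with law $P_x$ and a reward in $[-1,1]$ with mean $r(x)$ and mean absolute value $\rho(x)$. These laws are unknown and do not depend on the step. An MDP is the case $B=1$.

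We index values by the number $t$ of *remaining* steps. For a pair of Markov policies $\pi=(\mu,\nu)$, the expected return from $s$ is $V_t^\pi(s)$. The optimal values satisfy $V_0^*=0$ and
$$Q_t^*(x)=r(x)+P_xV_{t-1}^*,\qquad V_t^*(s)=\operatorname{val}Q_t^*(s,\cdot,\cdot),$$
where $\operatorname{val}$ is the value of a matrix game in which the first player maximizes.

**PAC Bound.** Define
$$\mathrm{Gap}(\mu,\nu)=\max_{\mu'}V_H^{\mu',\nu}(s_0)-\min_{\nu'}V_H^{\mu,\nu'}(s_0).$$
In an MDP this is the suboptimality of $\mu$. The learner controls both players for a prescribed number of episodes and may adapt within an episode. It must then output a pair with gap at most $\epsilon$, with probability at least $1-\delta$.

**Samples.** We realize the interaction by giving each triple an independent stack of i.i.d. (reward, successor) samples, which is read in order.

## 3. Reward Assumption

Call $(s,t)$ *reachable* if some policy pair occupies $s$ with $t$ steps remaining with positive probability. Let $W_0=0$ and $W_t(s)=\max_{a,b}\{\rho(x)+P_xW_{t-1}\}$. This is the largest expected absolute return. We use Assumption 3.3 of Li & Yang (2023) throughout.

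**Assumption 3.1 (Expected Boundedness).** $W_t(s)\le1$ for every reachable $(s,t)$.

We say that rewards have *one sign* if all realized rewards are nonnegative or all are nonpositive.

**Example (a pulse).** Let a state $\mathsf p$ pay $1/2$ and move to a state that pays $-1/2$, which then moves to a zero-reward sink. The absolute return is at most one, and $V_t^*(\mathsf p)=\frac12\mathbf 1\{t=1\}$. Feeding this pulse into cycles produces values that oscillate forever.

## 4. Technical Overview

The cost of estimating $P_x$ is governed by the logarithm of the number of essentially different vectors $V_t^*$. A game can simulate a shift register and display $2^{\Omega(S)}$ of them. An MDP can display $e^{\tilde\Omega(\sqrt S)}$ using prime cycles. These constructions give the lower bounds.

The main step in the upper bound is that an MDP cannot do much more. A state that can be occupied often lies on a cycle along which values are transported with small total error. Disjoint cycles have at most $\sqrt{2S}$ distinct lengths, so a common period of size $e^{\tilde O(\sqrt S)}$ serves all states.

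In exploration, a factor $\log H$ usually arises because each count can double that many times. We show that a doubling costs very little while the count is far below what one episode could collect. No separate sample-collection routine is then needed.

Games with one-signed rewards raise a further difficulty. Against an opponent who exploits the learned policy, $V^*$ need not have bounded total variance. We therefore discretize the true values but charge all variances to the empirical values.

## 5. Algorithm

**Overview.** The algorithm explores without using rewards, fixes a sample size for each triple, collects fresh samples, and solves one empirical model. It has a single parameter $m\ge S$.

> **Algorithm 1 (Full).**
> 1. Choose $K=O(mX\epsilon^{-1}\log^2(mX/\epsilon))$ so that the bound in Lemma 6.5 is at most $\epsilon/4$. Let $T$ be the least odd integer that is at least $8\log(6X/\delta)$.
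> 2. Run Explore$(m,K)$ independently $T$ times. Let $n(x)$ be the median of the $T$ final counts of $x$.
> 3. Run Explore$(m,K)$ another $T$ times. Keep the first $n(x)$ of these new samples of each $x$. If there are too few, return any policy pair.
> 4. Solve the empirical auxiliary environment of Section 5.2 by backward induction, and return its equilibrium $(\hat\mu,\hat\nu)$.

### 5.1. Reward-Free Exploration

For counts $n$, put $\beta_n(x)=\min\{1,m/n(x)\}$, with $\beta_n(x)=1$ when $n(x)=0$. Define $G_0^n=0$ and
$$G_t^n(s)=\max_{a,b}\big\{\beta_n(x)+(1-\beta_n(x))P_xG_{t-1}^n\big\}.$$
If each visit to $x$ stops the trajectory with probability $\beta_n(x)$, then $G_t^n(s)$ is the largest probability of being stopped within $t$ steps. It is nonincreasing in $n$. Exploration aims to make $G_H^n(s_0)$ small.

> **Algorithm 2 (Explore$(m,K)$).** Set $D=\lceil H/(2SK)\rceil$, $\phi_t=\min\{1,t/D\}$, $\alpha=c/(SK)$ and $\ell=C\log(XK)$. Start with no data. Before every step of each of $K$ episodes:
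> 1. Let $n(x)$ be the current count of $x$ rounded down to a power of two, or zero. Let $\bar P_x$ be the empirical law of the first $n(x)$ successors of $x$.
> 2. Let $\mathcal P_x$ be the set of distributions $p$ such that $\big|\sqrt{\bar P_x(s')}-\sqrt{p(s')}\big|\le\sqrt{\ell/n(x)}+\alpha\sqrt{p(s')}$ for all $s'$. There is no constraint if $n(x)=0$.
> 3. Starting from $U_0=0$, compute
> $$U_t(x)=\beta_n(x)\phi_t+(1-\beta_n(x))\max_{p\in\mathcal P_x}pU_{t-1},\qquad U_t(s)=\max_{a,b}U_t(s,a,b).$$
> 4. Play a maximizing $(a,b)$ for the current state and remaining time.

### 5.2. Planning in the Auxiliary Environment

Fix $n$ and write $\beta=\beta_n$. In the *auxiliary environment*, playing $x$ leads with probability $\beta(x)$ to reward zero and a new zero-reward absorbing state $z$. Otherwise the step is unchanged. Thus
$$\tilde P_x=(1-\beta(x))P_x+\beta(x)\mathbf 1_z,\qquad \tilde r=(1-\beta)r,\qquad \tilde\rho=(1-\beta)\rho.$$
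This environment also satisfies Assumption 3.1. Its empirical version $(\hat P,\hat r)$ replaces $P_x$ and $r(x)$ by the sample averages $\bar P_x$ and $\bar r(x)$.

Each $\mathcal P_x$ is a box intersected with the simplex. Both algorithms therefore run in time polynomial in $S,A,B,H$ and the number of episodes.

## 6. Theoretical Guarantee

Let $\Lambda=\min\{\sqrt S,\log(2H)\}$. In Theorems 6.1–6.3, Assumption 3.1 holds, and Algorithm 1 with suitable parameters returns a pair with gap at most $\epsilon$ with probability at least $1-\delta$.

**Theorem 6.1 (MDPs).** *The number of episodes is*
$$\tilde O\left(\frac{SA\Lambda}{\epsilon^2}+\frac{S^2A}{\epsilon}\right)\le\tilde O\left(\frac{S^{3/2}A}{\epsilon^2}+\frac{S^2A}{\epsilon}\right).$$

**Theorem 6.2 (Games).** *The number of episodes is $\tilde O(S^2AB/\epsilon^2)$.*

**Theorem 6.3 (Rewards of one sign).** *The number of episodes is $\tilde O(SAB/\epsilon^2+S^3AB/\epsilon)$ for games and $\tilde O(SA/\epsilon^2+S^2A/\epsilon)$ for MDPs.*

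**Theorem 6.4 (Lower bounds).** *Let $S\ge C$, $A\ge2$ and $H\ge2S$. Suppose an algorithm uses $K$ episodes and achieves gap at most $\epsilon$ with probability at least $3/4$ on every instance satisfying Assumption 3.1.*

*(a) For MDPs with $\epsilon\le c$, we have $K\ge cSA\Lambda/(\epsilon^2\log S)$.*

*(b) For games with $B\ge2$, $\min\{S,\log H\}\ge C\log(AB)$ and $\epsilon\le c/\log(AB)$, we have $K\ge cSAB\min\{S,\log H\}/\epsilon^2$.*

*Both statements hold even for known deterministic rewards whose absolute sum never exceeds one.*

**Remark.** Up to logarithms, Theorem 6.1 is optimal at every horizon $H\ge2S$ when $\epsilon\le\Lambda/S$. Theorem 6.2 is optimal throughout the range of (b) when $H\ge2^S$.

The upper bounds follow from the four lemmas below, which are proved in Appendices B–D. Theorem 6.4 is proved in Appendix E.

### 6.1. Exploration

**Lemma 6.5.** *For $m\ge S$ and $K\ge2$, the final counts $N$ of Explore$(m,K)$ satisfy*
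$$\mathbb E\,G_H^N(s_0)\le CmX\log^2(XK)/K.$$

**Lemma 6.6.** *With probability at least $1-\delta/2$, the medians in Algorithm 1 satisfy $G_H^n(s_0)\le\epsilon$ and step 3 collects enough samples.*

### 6.2. Periodic Variation and Planning

For a sequence $v=(v_0,\dots,v_H)$ of functions on $S$ states, define its *periodic variation* as
$$\Gamma(v)=\min_{L\ge1}\Big\{SL+\sum_{t=0}^{H-L}\|v_{t+L}-v_t\|_1\Big\}.$$
Always $\Gamma(v)\le S(H+1)$. If $v$ is monotone in $t$, with $v_0=0$ and $|v|\le4$, then $\Gamma(v)\le5S$.

**Lemma 6.7.** *Suppose an MDP has $W_H(s)\le2$ for all $s$. Then there is an integer $1\le L\le S^{\sqrt{2S}}$ with*
$$\sum_{t=0}^{H-L}\|V^*_{t+L}-V^*_t\|_\infty\le CS^8L.$$

From now on, $v_t$ denotes the optimal value of the auxiliary environment, clipped to $[-1,1]$ and set to zero on states that are never reachable there. These changes do not affect reachable pairs. Write $\Gamma=\Gamma(v)$.

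**Lemma 6.8.** *Fix $n$ with $G_H^n(s_0)\le\epsilon$, and take $n(x)$ independent samples of each $x$. Let $C_0$ be a large absolute constant. In each of the following cases, $\mathrm{Gap}(\hat\mu,\hat\nu)\le C\epsilon$ with probability at least $1-\delta/2$:*

*(a) $m\ge C_0S\iota/\epsilon$;*

*(b) $B=1$ and $m\ge C_0\big(S\iota+(\iota+\log\Gamma)/\epsilon\big)$;*

*(c) rewards have one sign and $m\ge C_0(S^2\iota^2+\iota/\epsilon)$.*

*Proof of Theorems 6.1–6.3.* For the choices of $m$ below, Algorithm 1 uses $2TK=\tilde O(mX/\epsilon)$ episodes. The stacks read in step 3 are independent of $n$. We can therefore combine Lemmas 6.6 and 6.8 and rescale $\epsilon$ by a constant.

Case (a) gives Theorem 6.2. For rewards of one sign, $v$ is monotone and $\Gamma=O(S)$. Cases (c) and (b) then give Theorem 6.3.

For Theorem 6.1 it suffices to show $\log\Gamma\le C\Lambda\log S$, since we may then take $m=C\iota(S+\Lambda/\epsilon)$ in case (b). The auxiliary environment has $S'=S+1$ states. The bound $\Gamma\le S'(H+1)$ is enough if $\Lambda=\log(2H)$ or $H<2S'$.

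Otherwise, restrict the auxiliary environment to the closed set of states reachable from $s_0$. Each such state is reachable within $S'-1$ steps. Its expected absolute return is therefore at most one over $\lceil H/2\rceil$ steps, and at most two over $H$ steps. Lemma 6.7 gives $\log\Gamma\le C\sqrt S\log S$. ∎

## 7. Conclusion

Under expected boundedness, the optimal horizon-free leading terms are $S^{3/2}A/\epsilon^2$ for MDPs and $S^2AB/\epsilon^2$ for games. Both become linear in $S$ when rewards have one sign. We have not shown that our $1/\epsilon$ terms are necessary, nor that the factor $AB$ in Theorem 6.3 is. Regret bounds are also left open.

## A. Technical Lemmas

**Lemma A.1 (Bernstein and Chernoff).** *Let $\bar Y$ be the average of $n$ independent copies of $Y$. If $|Y|\le R$, then with probability at least $1-2e^{-u}$,*
$$|\bar Y-\mathbb EY|\le\sqrt{2u\,\mathbb EY^2/n}+2Ru/n.$$
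*If $Y$ is Bernoulli$(p)$, then $\mathbb P(|\sqrt{\bar Y}-\sqrt p|>y)\le2e^{-ny^2}$.*

The second statement is Chernoff's bound combined with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

**Lemma A.2.** *Let $Y_0,\dots,Y_n$ be adapted, with $|Y_j|\le R$ and $Y_n=0$. Put $\Delta_j=Y_{j+1}-Y_j$ and $\mathrm{Dr}(Y)=\mathbb E\sum_j|\mathbb E_j\Delta_j|$, where $\mathbb E_j$ conditions on the history at time $j$.*

*(a) Let $\eta_j\ge0$. If $\mathbb E_j\Delta_j\ge-\eta_j$ for all $j$, or $\mathbb E_j\Delta_j\le\eta_j$ for all $j$, then $\mathrm{Dr}(Y)\le|\mathbb EY_0|+2\mathbb E\sum_j\eta_j$.*

*(b) $\mathbb E\sum_j\Delta_j^2\le2R\,\mathrm{Dr}(Y)$.*

*(c) If $Y_j\in\{\gamma_j^1,\dots,\gamma_j^k\}$ for adapted processes with $|\gamma^i_j|\le R$, then*
$$\mathbb E\sum_j|\Delta_j|\le k\,(2R+\mathrm{Dr}(Y))+\mathbb E\sum_{i,j}|\gamma_{j+1}^i-\gamma_j^i|.$$

*Proof.* For (a), use $|y|=y+2y^-$ or $|y|=-y+2y^+$ and telescope. For (b), sum the identity $Y_{j+1}^2-Y_j^2=\Delta_j^2+2Y_j\Delta_j$.

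For (c), follow Tanaka's formula and consider
$$|Y_{j+1}-\gamma_j^i|-|Y_j-\gamma_j^i|-\operatorname{sgn}(Y_j-\gamma_j^i)\Delta_j,\qquad\operatorname{sgn}0=0.$$
This is nonnegative by convexity, and it equals $|\Delta_j|$ when $Y_j=\gamma_j^i$. Its sum over $j$ has expectation at most $2R+\mathbb E\sum_j|\gamma_{j+1}^i-\gamma_j^i|+\mathrm{Dr}(Y)$. Now sum over $i$. ∎

The next lemma extends the net and total-deviation bounds of Zhou et al. (2026) beyond monotone sequences.

**Lemma A.3.** *Let $u=(u_t)_{t\le H}$ satisfy $u_0=0$ and $|u_t|\le4$. For $\eta\le1$, the set $\{u_t\}$ contains an $\ell_\infty$ $\eta$-net of size at most $\Gamma(u)/\eta$. For every adapted state sequence $(s_j)$, the process $Y_j=u_{t-j}(s_j)$ satisfies*
$$\mathbb E\sum_j|\Delta_j|\le\Gamma(u)\,(8+\mathrm{Dr}(Y)).$$

*Proof.* Take $L$ attaining $\Gamma(u)$. Scan each residue class modulo $L$. Keep its first vector, and keep a later vector whenever it is more than $\eta$ from the last one kept. Each later vector kept uses up more than $\eta$ of the variation, which gives the net.

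For the second claim, use one curve for each state $s$ and residue class. At time $j$ the curve equals $u_{t'}(s)$, where $t'$ is the largest index in the class with $t'\le t-j$. If there is no such index, use the smallest index in the class. Apply Lemma A.2(c). ∎

## B. Proofs for Exploration

### B.1. Proof of Lemma 6.5

**Step 1: confidence sets.** Fix $x,s'$ with $p=P_x(s')>0$; coordinates with $p=0$ never violate the constraint. At levels $n$ with $np\le e^{-\ell}$, the true value violates the constraint only if $s'$ has been observed. This has total probability at most $e^{-\ell}$. At any other level, Lemma A.1 bounds the failure probability by $2e^{-\ell-\alpha^2np}$. Summing over powers of two gives $Ce^{-\ell}(\ell+\log(1/\alpha))$.

Hence, with probability at least $1-1/K$, we have $P_x\in\mathcal P_x$ for all $x$ at all times. We analyze the modified run in which any set missing $P_x$ is replaced by $\{P_x\}$. This changes the desired expectation by at most $1/K$. By the triangle inequality, every $p\in\mathcal P_x$ now satisfies, coordinatewise,
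$$|p-P_x|\le C\big(\sqrt{P_x\ell/n(x)}+\ell/n(x)+\alpha P_x\big).\tag{1}$$
For fixed data, induction gives $0\le U_{t-1}\le U_t\le\phi_t$ and $U_t(x)\ge P_xU_{t-1}$.

**Step 2: return times.** Play $x=(s,a,b)$, continue without a time limit, and let $\tau\ge1$ be the first return time to $s$. Let $\kappa(x)$ be the infimum of $\mathbb E\min\{1,\tau/D\}$ over all continuations. For fixed data, put $g(x)=\max_{1\le t\le H}(\phi_t-P_xU_{t-1})\in[0,1]$. We claim that
$$\beta_n(x)g(x)\le\kappa(x).\tag{2}$$
The recursion gives $U_t(x)\ge\phi_t-(1-\beta_n(x))g(x)$. The same lower bound therefore holds for $U_t(s)$, including at $t=0$. Since $U$ is a supermartingale under every policy, optional stopping yields
$$P_xU_{t-1}\ge\mathbb E\,U_{(t-\tau)_+}(s)\ge\phi_t-\mathbb E\min\{1,\tau/D\}-(1-\beta_n(x))g(x).$$
Thus $g\le\kappa+(1-\beta_n)g$, which is (2).

Extend each episode arbitrarily by $D$ steps. The intervals $[h,h+\min\{\tau,D\})$ that start at the visits $h\le H$ to $x$ are disjoint, and each has conditional expected length at least $\kappa(x)D$. Therefore $\kappa(x)\mathbb EN(x)\le K(H+D)/D\le4SK^2$. Define
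$$J_x=\sum_{n\in\{1,2,4,\dots\},\ n\le N(x)}\min\{1,\kappa(x)n\}\le3+\log_2(1+\kappa(x)N(x)).$$
Jensen's inequality gives $\mathbb EJ_x\le C\ell$.

**Step 3: updates.** Let $\omega_j$ be the largest change in any $U_t(s)$ caused by the update after step $j$. Suppose this update raises $n(x)$ to $n$. The old and new recursions differ only at $x$, so induction on $t$ gives $\omega_j\le\max_t|U_t^{\rm old}(x)-U_t^{\rm new}(x)|$. By (2), both values lie in $[\phi_t-\min\{1,\kappa(x)n\},\phi_t]$. Consequently
$$\Omega:=\mathbb E\sum_j\omega_j\le\sum_x\mathbb EJ_x\le CX\ell.$$

**Step 4: Bellman errors.** Suppose step $j$ plays $x$ with $t$ steps remaining. Put $e_j=U_t(x)-P_xU_{t-1}\in[0,1]$ and $d=U_{t-1}-P_xU_{t-1}$, so that $-1\le d\le g(x)$. Let $d_j$ be the value of $d$ at the observed successor. For the optimistic $p$, (2) gives
$$e_j\le\min\{\kappa(x),\beta_n(x)\}+\mathbf 1\{n(x)>m\}(p-P_x)d.$$
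Fix a successor and abbreviate $P=P_x(s')$ and $n=n(x)$. By (1), its contribution to $(p-P_x)d$ is at most
$$\begin{cases}C\ell g(x)/n+P&\text{if }nP\le1,\\ C\alpha P|d|+Pd^2/36+C\ell/n&\text{if }1<nP\le\ell/\alpha^2,\\ C\alpha P|d|&\text{if }nP>\ell/\alpha^2.\end{cases}$$
Each level $n\ge1$ is used for at most $n$ visits to $x$, and level zero is used once. We sum the terms as follows.

- Since $m\ge S$, the terms $C\ell g(x)/n$ add up over $s'$ to at most $C\ell\min\{\kappa(x),\beta_n(x)\}$. Over all visits to $x$, this minimum sums to at most $1+mJ_x$.
- The terms $P$ in the first case sum to at most $2$ for each $(x,s')$.
- The middle case occurs at $O(\ell)$ levels. Its terms $C\ell/n$ sum to $O(\ell^2)$ for each $(x,s')$.

With $E=\mathbb E\sum_je_j$, we obtain
$$E\le\tfrac1{36}\mathbb E\sum_jd_j^2+C\alpha\,\mathbb E\sum_j|d_j|+CmX\ell^2.\tag{3}$$

**Step 5: closing the inequality.** Within an episode, let $Y_j$ be the current $U_t$ evaluated at the current state. Then $|Y_{j+1}-Y_j-d_j+e_j|\le\omega_j$. The quantities $\mathrm{Dr}(Y)$ therefore sum over episodes to at most $E+\Omega$. Lemma A.2(b) and $d_j^2\le3((Y_{j+1}-Y_j)^2+e_j+\omega_j)$ give $\mathbb E\sum d_j^2\le9(E+\Omega)$.

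For a fixed state $s$, the current $U_t(s)$ rises by at most $\omega_j$ at step $j$. Its variation within an episode is thus at most $1+2\sum\omega_j$. Lemma A.2(c) gives $\mathbb E\sum|d_j|\le4S(K+E+\Omega)$.

Substituting into (3), with a small enough constant in $\alpha$, shows that $E\le CmX\ell^2$. Let $U^{(k)}$ be the value at the start of episode $k$. Telescoping $Y$ gives
$$\mathbb E\sum_{k=1}^KU_H^{(k)}(s_0)\le E+\Omega\le CmX\ell^2.$$

**Step 6: the last steps of an episode.** We have $\phi_t=1$ for $t\ge D$, and the current counts are at most $N$. Induction gives $U_H^{(k)}(s_0)\ge G^N_{H-D+1}(s_0)$.

The sequence $G_t^N$ is nondecreasing and lies in $[0,1]^{\mathcal S}$, so the norms $\|G_{t+1}^N-G_t^N\|_\infty$ sum to at most $S$. They are nonincreasing because the recursion is nonexpansive. Each is therefore at most $S/(t+1)$, and
$$G_H^N(s_0)-G^N_{H-D+1}(s_0)\le\frac{S(D-1)}{H-D+2}\le\frac1K.$$
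Combining this with Step 5 proves the lemma. ∎

### B.2. Proof of Lemma 6.6

Let $n^-(x)$ be the least integer with $\mathbb P(N(x)\le n^-(x))\ge1/4$. Let $n^+(x)$ be the greatest integer with $\mathbb P(N(x)\ge n^+(x))\ge1/4$. By Hoeffding's inequality, $n^-(x)\le n(x)\le n^+(x)$ except with probability $2e^{-T/8}$. Some run in step 3 visits $x$ at least $n^+(x)$ times except with probability $(3/4)^T$. Summed over $x$, these failure probabilities are at most $\delta/2$.

It remains to bound $G_H^{n^-}(s_0)$. Fix a trajectory $(x_j)$, and put $\beta_j=\beta_{n^-}(x_j)$ and $I_j=\mathbf 1\{N(x_j)\le n^-(x_j)\}$. Then
$$1-\prod_j(1-\beta_N(x_j))\ge1-\prod_j(1-I_j\beta_j)\ge\sum_jI_j\beta_j\prod_{i<j}(1-\beta_i).$$
The expectation of the right side over $N$ is at least $\frac14\big(1-\prod_j(1-\beta_j)\big)$. Averaging over trajectories of a policy attaining $G_H^{n^-}(s_0)$ gives $G_H^{n^-}(s_0)\le4\,\mathbb EG_H^N(s_0)\le\epsilon$. ∎

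## C. Proofs for Periodic Variation

We begin with a bound for a fixed Markov chain. Its proof combines cycle decomposition, as used for sector conditions by Landim & Xu (2015), with a Hankel-matrix bound due to Boyd & Doyle (1987). Recall that a nonnegative circulation on $S$ vertices is a weighted sum of at most $S^2$ simple cycles. To see this, repeatedly subtract a cycle so as to remove an edge.

**Lemma C.1.** *Let $M$ be a stochastic matrix on at most $S$ states with a positive invariant measure $q$. For states $y,y',o$, set $k_0=\mathbf 1\{y=o\}$ and $k_i=M^i(y,o)-M^{i-1}(y',o)$ for $i\ge1$. Then*
$$q(y)M(y,y')\sum_{i\ge0}|k_i|\le4S^3q(o).$$

*Proof.* Assume $M(y,y')>0$, and fix a complex $\xi$ with $0<|\xi|<1$.

**A cone.** Let $\mathcal K$ be the convex cone generated by the numbers $1-\xi\zeta$, where $\zeta$ ranges over roots of unity of order at most $S$. Write $\xi\zeta=|\xi|e^{\mathrm i\theta}$ with $\theta\in[0,2\pi)$. The argument of $1-\xi\zeta$ lies between $0$ and $(\theta-\pi)/2$.

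The roots are separated by angles of at least $2\pi/S^2$ and include $\pm1$. So the range of $\theta$ has length at most $2\pi-2\pi/S^2$ and contains $\pi$. Hence $\mathcal K$ has aperture at most $\pi-\pi/S^2$. Projecting on its bisector gives
$$\Big|\sum_iw_i\Big|\ge S^{-2}\sum_i|w_i|\qquad\text{for }w_i\in\mathcal K.\tag{4}$$

Let $\tau\ge0$ be the hitting time of $y$, and put $f(u)=\mathbb E_u\xi^\tau$ with $\xi^\infty=0$. Put $F=\xi(Mf)(y)$. Then $f(y)=1$ and $(I-\xi M)f=(1-F)\mathbf 1_y$. Decompose the circulation $q(u)M(u,u')$ into simple cycles $\mathcal C$ with weights $w_{\mathcal C}$. This gives
$$q(y)(1-F)=\sum_uq(u)\overline{f(u)}\,((I-\xi M)f)(u)=\sum_{\mathcal C}w_{\mathcal C}\sum_{(u,u')\in\mathcal C}\overline{f(u)}\,(f(u)-\xi f(u')).$$
By the discrete Fourier transform on $\mathcal C$, each inner sum is a nonnegative combination of the numbers $1-\xi\zeta$ with $\zeta^{|\mathcal C|}=1$. Thus $1-F\in\mathcal K$.

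This conclusion extends to every stochastic matrix. Indeed, $F$ is continuous in $M$, the cone is closed, and matrices with positive entries are dense. Replacing row $y$ by a point mass at $u$ leaves $f$ unchanged, so $1-\xi f(u)\in\mathcal K$ for every $u$. Since $1-F=\sum_uM(y,u)(1-\xi f(u))$, (4) yields
$$M(y,y')\,|1-\xi f(y')|\le S^2|1-F|.\tag{5}$$

**The generating function.** Put $R(u)=\sum_i\xi^iM^i(u,o)$, and let $R'(u)$ be the same sum restricted to times before $\tau$. The strong Markov property gives
$$R(u)=R'(u)+f(u)R(y),\qquad R(y)=\frac{\psi}{1-F},\qquad\psi=\mathbf 1\{y=o\}+\xi(MR')(y).$$
The expected number of visits to $o$ in one excursion from $y$ is at most $q(o)/q(y)$. This bounds both $|\psi|$ and $M(y,y')|R'(y')|$. Now
$$\hat k(\xi):=\sum_ik_i\xi^i=R(y)-\xi R(y')=\frac{1-\xi f(y')}{1-F}\,\psi-\xi R'(y').$$
By (5), $q(y)M(y,y')|\hat k(\xi)|\le(S^2+1)q(o)$.

**The coefficients.** Consider a finite square Hankel matrix $(k_{i+j})_{i,j\ge0}$. After reversing its columns, it is a submatrix of convolution by $k$. Its operator norm is therefore at most $\sup_{|\xi|<1}|\hat k(\xi)|$.

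For $i\ge1$ we have $k_{i+j}=(\mathbf 1_y^\top M^i-\mathbf 1_{y'}^\top M^{i-1})M^j\mathbf 1_o$, so the rank is at most $S+1$. The absolute sum on the main diagonal is at most the trace norm, and so is the absolute sum on the first superdiagonal. Letting the size grow gives $\sum_i|k_i|\le2(S+1)\sup|\hat k|$. Finally, $2(S+1)(S^2+1)\le4S^3$. ∎

*Proof of Lemma 6.7.* Write $V=V^*$, so $|V|\le2$. For $n\le H$, call $s$ *$n$-heavy* if some policy from some starting state spends in expectation at least $n/(8S)$ of its first $n$ steps at $s$. Every state is $1$-heavy. Let $n_s$ be the largest $n$ for which $s$ is $n$-heavy, and set $N_s=\min\{3n_s,H\}$.

**Step 1: a cycle through each state.** We show that $s$ lies on a simple cycle $\mathcal C_s$ whose edges $(y,y')$ all satisfy
$$\sum_{t<N_s}|V_{t+1}(y)-V_t(y')|\le CS^6.\tag{6}$$
These edges need not be transitions of the MDP.

Let $n=n_s$, and let $y_0,\dots,y_n$ be the random trajectory of a policy witnessing heaviness. Let $w'(y,y')$ be its expected edge counts. Let $w$ be the same counts after $y_n$ is replaced by $y_0$. Then $w$ is a circulation and $\|w-w'\|_1\le2$. Both have the same first marginal $q$, of total mass $n$. On the support of $q$, the matrix $M(y,y')=w(y,y')/q(y)$ is stochastic with invariant measure $q$.

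Put $h_t=V_{t+1}-MV_t$. Sum the inequality $V_{t+1}(y)\ge r(y,a)+P_{y,a}V_t$ against the expected action counts $q(y,a)$. This gives
$$q(y)h_t(y)\ge\sum_aq(y,a)r(y,a)+\sum_{y'}(w'-w)(y,y')V_t(y').$$
Therefore $qh_t^-\le2+4=6$. By invariance, $\sum_{t<N_s}qh_t=qV_{N_s}\le2n$. Together these give $\sum_{t<N_s}q|h_t|\le38n$.

Since $V_t=\sum_{j<t}M^{t-1-j}h_j$, the sequence $V_{t+1}(y)-V_t(y')$ is the sum over $o$ of the convolutions of $h_t(o)$ with the kernels in Lemma C.1. Hence
$$w(y,y')\sum_{t<N_s}|V_{t+1}(y)-V_t(y')|\le152S^3n.$$
Because $q(s)\ge n/(8S)$, some cycle through $s$ in the decomposition of $w$ has weight at least $n/(8S^3)$. This cycle satisfies (6).

**Step 2: a common period.** Process the states in order of decreasing $n_s$. Keep $\mathcal C_s$ if it is vertex-disjoint from all cycles kept so far. Let $L$ be the least common multiple of the kept lengths. These lengths sum to at most $S$, so at most $\sqrt{2S}$ of them are distinct. Thus $L\le S^{\sqrt{2S}}$.

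Each $\mathcal C_s$ shares a vertex $y$ with a kept cycle $\mathcal C_{s'}$ for which $N_{s'}\ge N_s$. Sum (6) along the closed walk of length $L$ from $y$ around $\mathcal C_{s'}$. Also sum it along the path from $s$ to $y$ in $\mathcal C_s$, which has some length $j<S$. We obtain
$$\sum_{t\le N_s-L}|V_{t+L}(y)-V_t(y)|\le CS^6L,\qquad\sum_{t\le N_s-j}|V_{t+j}(s)-V_t(y)|\le CS^7.$$
Put $d_t=V_{t+L}-V_t$. Bound $|d_t(s)|$ by $4$ for $t<j$, and use the triangle inequality through $y$ for $t\ge j$. This gives
$$\sum_{t\le N_s-L}|d_t(s)|\le CS^7L.\tag{7}$$

**Step 3: all states at all times.** The Bellman equation gives $|d_{t+1}(s)|\le\max_aP_{s,a}|d_t|$. In particular, $\|d_t\|_\infty$ is nonincreasing.

Let $n\ge L$ with $2n\le H-L$. Starting from any state $y_0$ and following the maximizing actions, we have $|d_{2n}(y_0)|\le\mathbb E|d_{2n-i}(y_i)|$ for $0\le i<n$. Average over $i$. States that are not $n$-heavy occupy at most one eighth of these steps in expectation. Therefore
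$$2n\|d_{2n}\|_\infty\le\tfrac14n\|d_n\|_\infty+2\sum_{s:\,n_s\ge n}\ \sum_{n<t\le2n}|d_t(s)|.$$
Every term in the double sum has $t+L\le\min\{3n,H\}\le N_s$, so it appears in (7).

Let $\Sigma$ be the sum of $n\|d_n\|_\infty$ over $n\in\{L,2L,4L,\dots\}$ with $n\le H-L$. Summing the last display gives $\Sigma\le4L+\Sigma/4+CS^8L$. By monotonicity, $\sum_t\|d_t\|_\infty\le4L+\Sigma\le CS^8L$. ∎

## D. Proofs for Planning (Lemma 6.8)

Write $G=G^n$. Trajectories and reachability now refer to the auxiliary environment. We count $z$ among the $S$ states, which affects only constants. At $z$ the model is known, and $\beta$, $G$ and all values are zero.

Along any policy pair, $G$ is a supermartingale, and $\mathbb E\sum_j\beta(x_j)\le G_t(s)$ from $(s,t)$. The true value of a pair $\pi$ differs from its auxiliary value by $\mathbb E\sum_j\beta(x_j)Q^\pi(x_j)$, where $Q^\pi$ is the true action value at that step and $|Q^\pi|\le1$. This difference is at most $\epsilon$ in absolute value. It therefore suffices to bound the auxiliary gap.

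### D.1. Concentration and Boundedness

Let $\mathcal F$ be a finite family of functions bounded by $10$ that does not depend on the samples. It is empty in case (a) and is specified below in the other cases. In each case $m$ exceeds a large multiple of $S\iota+(\iota+\log(1+|\mathcal F|))/\epsilon$.

When $\beta(x)<1$, we have $1/n(x)=\beta(x)/m$. Lemma A.1 and a union bound show that, with probability at least $1-\delta/2$, all such $x$ satisfy
$$|\bar r(x)-r(x)|\le\epsilon\rho(x)+\beta(x)/2,\tag{8}$$
$$|(\bar P_x-P_x)g|\le\epsilon P_xg^2+\beta(x)\qquad(g\in\mathcal F),\tag{9}$$
$$|(\bar P_x-P_x)f|\le\lambda P_xf^2+\frac{CS\iota}{\lambda m}\beta(x).\tag{10}$$
Inequality (10) holds simultaneously for all $\lambda\in(0,1]$ and all $f$ bounded by $10$ on the support of $P_x$. It follows by applying Bernstein's inequality to each coordinate of $P_x$ and then using the AM–GM inequality.

Multiplying by $1-\beta(x)$ gives the same three inequalities with $(\hat r,\tilde r,\tilde\rho,\hat P,\tilde P)$ in place of $(\bar r,r,\rho,\bar P,P)$. These versions are trivial when $\beta(x)=1$. We now fix samples for which all the inequalities hold.

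Define $\operatorname{soft}(y,\zeta)=\operatorname{sgn}(y)(|y|-\zeta)_+$. Suppose $|f-f'|\le\zeta$ on the support of $\tilde P_x$, where $\zeta$ may be a function, and suppose $g=\operatorname{soft}(f',\zeta)\in\mathcal F$. Then $g$ lies between $0$ and $f$, and $|f-g|\le2\zeta$. Applying (9) to $g$ and (10) to $f-g$ gives
$$|(\hat P_x-\tilde P_x)f|\le\epsilon\tilde P_xf^2+2\lambda\tilde P_x(\zeta|f|)+\Big(1+\frac{CS\iota}{\lambda m}\Big)\beta(x).\tag{11}$$

Let $\hat V$ and $\hat Q$ be the optimal values of the empirical auxiliary environment.

**Lemma D.1.** *For every reachable $(s,t)$, $|\hat V_t(s)|\le4$.*

*Proof.* Let $\Phi(w)=1+4w-w^2$. On $[0,1]$ we have $1\le\Phi\le4$ and $2\le\Phi'\le4$. We prove $|\hat V_t(s)|\le\Phi(W_t(s))$ by induction.

If $\beta(x)=1$, then $\hat Q_t(x)=0$. Otherwise, apply (10) with $\lambda=1/16$ to $\Phi(W_{t-1})-\Phi(P_xW_{t-1})$. This gives
$$\bar P_x\Phi(W_{t-1})\le P_x\Phi(W_{t-1})+\operatorname{Var}_{P_x}(W_{t-1})+\beta(x)/2=\Phi(P_xW_{t-1})+\beta(x)/2.$$
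By (8), $|\bar r(x)|\le2\rho(x)+\beta(x)/2$. Using $\Phi'\ge2$ and then $\Phi\ge1$, we conclude that
$$|\hat Q_t(x)|\le(1-\beta(x))\big(\Phi(W_t(s))+\beta(x)\big)\le\Phi(W_t(s)).\qquad∎$$

### D.2. General Games: Case (a)

Define the residual
$$e_t(x)=\hat r(x)-\tilde r(x)+(\hat P_x-\tilde P_x)\hat V_{t-1},$$
so that $\hat Q_t=\tilde r+e_t+\tilde P\hat V_{t-1}$. A *test pair* is a Markov pair of the form $(\hat\mu,\nu)$ or $(\mu,\hat\nu)$. For a test pair started at a reachable $(s,t)$, let $E$ be the expected sum of $|e|$ along its trajectory.

Under $(\hat\mu,\nu)$ we have $\hat V_t(s)\le\mathbb E[\hat Q_t(x)\mid s]$, and under $(\mu,\hat\nu)$ the reverse holds. By telescoping, the auxiliary gap is at most the sum of the two values of $E$ for the best responses, started at $(s_0,H)$.

The same inequalities allow us to apply Lemma A.2(a,b) to $\hat V$ along a test pair. Writing $\hat\Delta_j$ for its increments,
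$$\mathrm{Dr}(\hat V)\le6+2E,\qquad\mathbb E\sum_j\hat\Delta_j^2\le48+16E.\tag{12}$$
At each step apply (8), and apply (10) to $f=\hat V_{t-1}-\hat V_t(s)$. For $\lambda\le1/32$, summing and using (12) gives
$$E\le C\Big(\epsilon+\lambda+\Big(1+\frac{S\iota}{\lambda m}\Big)G_t(s)\Big).\tag{13}$$
Taking $\lambda=\epsilon$ at $(s_0,H)$ proves case (a).

### D.3. Accuracy of the Values, and MDPs: Case (b)

Let $(\mu^*,\nu^*)$ be an equilibrium of the auxiliary environment obtained by backward induction. Put $Z=\hat V-v$.

**Lemma D.2.** *In cases (b) and (c), the pairs $(\hat\mu,\nu^*)$ and $(\mu^*,\hat\nu)$ satisfy $E\le C(\epsilon+G_t(s))$ from every reachable $(s,t)$. Moreover, $|Z_t(s)|\le C(\epsilon+G_t(s))$.*

*Proof.* Take an $\eta$-net of $\{v_t\}$ with $\eta=\epsilon/\Gamma$. Put into $\mathcal F$ all functions $\operatorname{soft}(u-u'(s),2\eta)$, where $u,u'$ belong to the net and $s$ is a state. By Lemma A.3, the logarithm of their number is $O(\iota+\log\Gamma)$. In case (c) this is $O(\iota)$.

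Along either pair, one player is optimal for $v$. Lemma A.2(a) therefore gives $\mathrm{Dr}(v)\le3$. The expected sum of squared increments of $v$ is then at most $6$, and the expected sum of absolute increments is at most $11\Gamma$. Apply (11) with $f=v_{t-1}-v_t(s)$, $\zeta=2\eta$ and $\lambda=1$. It shows that the terms $|(\hat P-\tilde P)v|$ have expected sum at most $C(\epsilon+G_t(s))$. By (8), the same holds for the reward errors.

Let $E^*$ be the larger of the two values of $E$. Under $(\hat\mu,\nu^*)$, subtracting the two equilibrium inequalities gives
$$Z_t(s)\le\mathbb E\big[e_t(x)+\tilde P_xZ_{t-1}\mid s\big].$$
Under $(\mu^*,\hat\nu)$ the reverse inequality holds. Hence $|Z_t(s)|\le E^*$, and $\mathrm{Dr}(Z)\le3E^*$ along either pair. Since $|Z|\le5$, its squared increments have expected sum at most $30E^*$.

Apply (10) to $Z_{t-1}-Z_t(s)$ with $\lambda=1/60$. Adding the three parts of the residual gives $E^*\le C(\epsilon+G_t(s))+E^*/2$. ∎

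When $B=1$, the two pairs in Lemma D.2 are the best-response pairs. This proves case (b).

### D.4. Games with Rewards of One Sign: Case (c)

Here $v$, $\hat V$ and $G$ are all monotone in $t$. Inequality (13) with $\lambda=1/32$ gives $E\le C$ for every test pair and every reachable start. Apply (12) and Lemma A.3 to $\hat V$ clipped to $[-4,4]$. From every reachable start we get
$$\mathbb E\sum_j|\hat\Delta_j|\le CS.\tag{14}$$

Take $\epsilon$-nets of $\{v_t\}$ and $\{G_t\}$, each of size $O(S/\epsilon)$. Let $v_t'$ and $G_t'$ be the nearest net points. For each $(s,t)$ define
$$f'=v'_{t-1}-v_t'(s),\qquad\zeta=C\big(\epsilon+G_t'(s)+G'_{t-1}\big),$$
and add $\operatorname{soft}(f',\zeta)$ to $\mathcal F$. These functions do not depend on the samples, and there are at most $S(CS/\epsilon)^4$ of them.

For reachable $(s,t)$, Lemma D.2 shows that $f=\hat V_{t-1}-\hat V_t(s)$ satisfies $|f-f'|\le\zeta$ on all possible successors. So (11) applies to $f$.

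Run any test pair from $(s_0,H)$. Let $\bar G_j$ be the running maximum of $G$ along the trajectory, with $\bar G_{-1}=0$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb E\bar G_H\le\int_0^1\min\{1,\epsilon/y\}\,dy\le C\epsilon\iota.$$
Now use $|\hat\Delta_j|\le8$, and apply (14) conditionally at each time $i$:
$$\mathbb E\sum_j\bar G_{j+1}|\hat\Delta_j|=\mathbb E\sum_{i\ge0}(\bar G_i-\bar G_{i-1})\sum_{j\ge(i-1)_+}|\hat\Delta_j|\le(8+CS)\,\mathbb E\bar G_H\le CS\epsilon\iota.$$
At the successor observed in step $j$, we have $\zeta\le C(\epsilon+\bar G_{j+1})$. The terms $\tilde P_x(\zeta|f|)$ therefore have expected sum at most $CS\epsilon\iota$.

Finally, sum (8) and (11) with $\lambda=1/(S\iota)$, and use (12) with $E\le C$. This gives
$$E\le C\epsilon+C(1+S^2\iota^2/m)\,G_H(s_0)\le C\epsilon.$$
This proves case (c) and completes the proof of Lemma 6.8. ∎

## E. Proofs for the Lower Bounds (Theorem 6.4)

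In both constructions, the only nonzero rewards are those of the pulse from Section 3. The absolute return is therefore at most one on every trajectory. Unused actions duplicate existing ones, and unused states are unreachable.

Both constructions have *literal states* $(i,\sigma)$ with $\sigma\in\{\pm1\}$. We say that they *display* a sign vector $y$ at time $t$ if $V_t^*(i,\sigma)=\frac12\mathbf 1\{y_i=\sigma\}$ for all $i,\sigma$.

Both also begin with a *selector* controlled by the maximizer. Let $J=\lfloor S/8\rfloor$. At $s_0$ the maximizer either waits or enters a chain of $J$ states. At the $j$th chain state, the maximizer either enters test $j$ or advances; advancing from the last state leads to the sink. Every test can thus be entered with any remaining time up to $3H/4$. An episode contains at most one test.

### E.1. MDPs

**The clock.** Let $d=\max\{1,\lfloor c\Lambda/\log S\rfloor\}$, and let $p_1,\dots,p_d$ be the first $d$ primes. For each $(i,\sigma)$, build a cycle indexed by $\mathbb Z_{p_i}$ whose position $0$ is the literal state. One action advances along the cycle. The other moves to $\mathsf p$ if $\sigma=+1$ and the position is zero, or if $\sigma=-1$ and the position is nonzero. In the remaining cases it moves to the sink.

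Exiting pays only when exactly two steps remain. So at time $t\ge2$, the displayed vector has $y_i=+1$ exactly when $p_i$ divides $t-2$. By the Chinese remainder theorem, every sign vector is displayed by time $2+\prod_ip_i$. Since $p_d=O(d\log(2d))$, a small $c$ ensures that $\prod_ip_i\le H/2$ and that the whole construction fits in $S$ states.

**Product states.** For $i,k\in\{1,\dots,d\}$ and $\sigma\in\{\pm1\}$, add a state $(i,k,\sigma)$. Its action $a\in\{\pm1\}$ leads to $(i,a)$ or $(k,a\sigma)$ with equal probability. When its successors display $y$, its value is $\frac38+\frac18\sigma y_iy_k$.

**Tests.** Each test is a single state, and its $A$ actions are *arms*. Under the null model, every arm leads to a uniformly random product state. In an alternative model, one arm instead has the law
$$P_\theta(i,k,\sigma)=\frac{1+\alpha\sigma\theta_i\theta_k}{2d^2},\qquad\theta\in\{\pm1\}^d,\quad\alpha=32\epsilon.$$
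When $y$ is displayed, this arm has value $\frac38+\frac\alpha8\langle\theta,y\rangle^2/d^2$. The other arms have value at most $3/8$. The optimal value is $\frac38+\frac\alpha8$, so an $\epsilon$-optimal policy pulls the special arm with probability at least $3/4$.

Let $\hat x$ be the arm that the output policy pulls with probability above $1/2$, if there is one. The selector is known and deterministic, so $\hat x$ is a function of the output.

**Indistinguishability.** We use the second-moment method for rank-one signals, as in Montanari et al. (2015). Let $n_0=\lfloor d/(10\alpha^2)\rfloor$. Compare $n_0$ null samples with $n_0$ samples from $P_\theta$ for a uniformly random $\theta$. With $\theta'$ an independent copy of $\theta$,
$$1+\chi^2=\mathbb E\Big(1+\frac{\alpha^2\langle\theta,\theta'\rangle^2}{d^2}\Big)^{n_0}\le\mathbb E\exp\frac{\langle\theta,\theta'\rangle^2}{10d}\le(4/5)^{-1/2}.$$
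The last inequality holds because $\langle\theta,\theta'\rangle/\sqrt d$ is $1$-sub-Gaussian. The total variation distance is thus below $0.18$.

Suppose $K\le JAn_0/4$. Under the null model, averaging over arms shows that for some arm $x$, the event
$$\{\hat x\ne x\text{ and }x\text{ is pulled at most }n_0\text{ times}\}$$
has probability at least $1-\frac1{JA}-\frac14\ge\frac12$. This event depends on the stack of $x$ only through its first $n_0$ entries. It therefore has probability above $0.32$ when $x$ is special and $\theta$ is uniform.

For some $\theta$, the algorithm then fails with probability above $1/4$, a contradiction. Hence $K>JAn_0/4\ge cSAd/\epsilon^2$. ∎

### E.2. Games

Put $k_1=\lfloor\log_2A\rfloor-1$, $k_2=\lfloor\log_2B\rfloor-1$ and $k=k_1+k_2$. Let $d=\lfloor\min\{S,\log H\}/100\rfloor$ and $\alpha=200\epsilon$. The hypotheses ensure $d\ge\max\{k+1,8\}$ and $\alpha\le1/(2k+2)$.

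**The clock.** Let $L=k+d+1$. Represent the field $\mathbb F_{2^L}$ in the power basis of a primitive element. Repeated multiplication by this element cycles through all nonzero bit vectors. Each new bit is an old bit or the XOR of two old bits. After coding bits as signs, each new literal is therefore an OR of two ANDs of two old literals, with repetitions allowed.

For each literal, implement its OR by a maximizer state and its two ANDs by minimizer states. The inputs of the ANDs are literal states. At a literal state, the maximizer either moves to its OR state or exits. The exit leads to $\mathsf p$ if the literal is true in a fixed nonzero initial vector, and to the sink otherwise.

By induction, the literals display the $i$th iterate at time $2+3i$, and they all have value zero at other times. In particular, every pattern
$$(y^1,y^2,w)\in\{\pm1\}^{k_1}\times\{\pm1\}^{k_2}\times\{\pm1\}^d$$
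appears on the first $k+d$ coordinates by time $2+3\cdot2^L\le H/2$. The clock uses $8L\le S/6$ states.

**Tests.** By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^d$ with at least $e^{d/8}$ words and minimum distance at least $d/4$. For each test $j$ and each address $(\mathbf a,\mathbf b)\in\{\pm1\}^{k_1}\times\{\pm1\}^{k_2}$, draw an independent uniform codeword $\theta_{j,\mathbf a,\mathbf b}$.

Entering test $j$ leads to one of two states, $j^+$ or $j^-$, with equal probability. There the maximizer chooses $\mathbf a$ and a sign, and the minimizer chooses $\mathbf b$ and a sign. Let $\kappa$ be the maximizer's sign at $j^+$ and the minimizer's sign at $j^-$. The transition has two equally likely branches.

- The first picks one of the $k$ address coordinates uniformly. It moves to that coordinate's literal with sign $\mathbf a_i$ or $-\mathbf b_i$, as appropriate. If $k=0$, it moves to the sink.
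- The second picks one of the $d$ coordinates $i$ of $w$ uniformly. It moves to that coordinate's literal with a random sign of mean $\alpha\kappa\,\theta_{j,\mathbf a,\mathbf b}(i)$.

When the successors display $(y^1,y^2,w)$, the action value is
$$\frac{\#\{i:\mathbf a_i=y_i^1\}+\#\{i:\mathbf b_i\ne y_i^2\}}{4k}+\frac18+\frac{\alpha\kappa\langle\theta_{j,\mathbf a,\mathbf b},w\rangle}{8d},$$
where the first term is absent if $k=0$.

A wrong address costs its player at least $1/(4k)\ge\alpha/2$ in the first term, while the last term varies by at most $\alpha/4$. Optimal play therefore uses $\mathbf a=y^1$ and $\mathbf b=y^2$. Write $\theta=\theta_{j,y^1,y^2}$. The values of $j^\pm$ are
$$v_\circ\pm\frac{\alpha|\langle\theta,w\rangle|}{8d},$$
where $v_\circ>0$ does not depend on $j$, the pattern or the codewords. These two values average to $v_\circ$. Entering at any other time, or never entering, gives value zero. So the game has value $v_\circ$.

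**Decoding.** Suppose $(\mu,\nu)$ has gap at most $\epsilon$. Then no response to $\nu$ earns more than $v_\circ+\epsilon$. Fix $j$, a pattern with $|\langle\theta,w\rangle|\ge d/8$, and a time up to $H/2$ at which that pattern is displayed.

The maximizer can enter test $j$ so as to meet this pattern, play $\mathbf a=y^1$ at $j^-$, and play optimally elsewhere. At $j^-$, every choice of the minimizer other than $(y^2,-\operatorname{sgn}\langle\theta,w\rangle)$ loses at least $\alpha/32$. Thus $\nu$ makes this choice with probability at least $1-64\epsilon/\alpha>1/2$.

Now take distinct codewords $\theta,\theta'$. Let $w$ equal $\theta$ where they differ, and choose it on the other coordinates so that their contribution to the inner product is $0$ or $\pm1$. Then $\langle\theta,w\rangle\ge d/8$ and $\langle\theta',w\rangle\le-d/8$. So at most one codeword is consistent with $\nu$ at each test and address. A successful output therefore determines all $J2^k$ codewords.

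**Information.** Compare the law of the transcript with its law when $\alpha=0$. Each episode contains at most one transition on which they differ, and that transition contributes at most $\alpha^2$ to the KL divergence. The mutual information between the codewords and the transcript is thus at most $K\alpha^2$. Fano's inequality gives
$$K\alpha^2\ge\tfrac34J2^k\,d/8-\log2.$$
Since $2^k\ge AB/16$, we conclude that $K\ge cSAB\min\{S,\log H\}/\epsilon^2$. ∎
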